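\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\gcoop}{\gamma_{\mathrm{coop}}}
\newcommand{\gconc}{\gamma_{\mathrm{conc}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Link-Traffic Tradeoff between Concurrent and Cooperative Regenerating Codes at Minimal Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Concurrent regenerating codes rebuild $t$ nodes of an $(n,k)$ MDS code from $d$ helpers over $d+t-1$ links. Cooperative regenerating codes move less data in total, but open $td+\binom t2$ links. We ask how many links the saving requires, for $2\le t\le k<d$ and arbitrary protocols with a fixed message schedule. Attaining the cooperative traffic exactly takes every one of the cooperative links. Now let $k/d$ be bounded away from $0$ and $1$, and allow $1+\eps$ times that traffic, with $\eps$ small. If helpers only transmit, as in the standard model, $\Omega(td)$ links are still needed. If helpers may receive a little feedback, $O(d/\eps^2)$ links suffice for functional repair and for upgrade. We prove that this order is optimal, even for nonlinear codes, whenever $\eps$ exceeds a constant times $t^{-1/3}$.

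Feedback also helps exact repair. When in addition $n=d+t$ and $t=\Omega(d)$, we construct MDS codes that exactly repair any $t$ nodes within the factor $1+\eps$ over $O(n/\eps^4)$ links, whereas the standard model needs $\Omega(n^2)$. Both constructions use large fields.
\end{abstract}

\section{Introduction}\label{s1}
A large distributed storage system loses nodes all the time, and often rebuilds them in batches. Maximum distance separable (MDS) codes protect the data at the lowest storage cost: a file of size $B$ is spread over $n$ nodes of size $\alpha=B/k$, and any $k$ nodes recover it. Regenerating codes \cite{dimakis} reduce the traffic needed to rebuild one node. For a batch of $t$ newcomers served by $d$ helpers, there are two established mechanisms.

In cooperative repair \cite{hu,kermarrec,shumhu}, each newcomer downloads from each helper and then exchanges data with each other newcomer. In concurrent repair \cite{core,zhang}, one daemon downloads from the helpers, computes all $t$ new contents and dispatches them. Zhang \textit{et al.} \cite{zhang} study the second mechanism and extend it to upgrade, in which the newcomers enlarge the system. Their first objection to cooperative repair is its $td+\binom t2$ links, against $d+t-1$ for a daemon running on a newcomer. However, their traffic count omits the dispatch. When it is included, the totals in units of $\alpha$ are
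\begin{equation}\label{two}
\gcoop=\frac{t(d+t-1)}{d-k+t},\qquad \gconc=\frac{td}{d-k+t}+t-1 .
\end{equation}
The difference is $(t-1)(d-k)/(d-k+t)$. So the concurrent mechanism pays for its few links with extra traffic, and we ask how far this price can be lowered.

Throughout the paper, storage is minimal and $2\le t\le k<d$. We call the parameters \emph{$\delta$-balanced} if $\delta d\le k\le(1-\delta)d$, where $0<\delta\le1/2$ is fixed. Constants in $O$, $\Omega$ and $\Theta$ may depend on $\delta$ only. The helpers are \emph{passive} if they receive no messages, as in both mechanisms above. Our results are the following.
\begin{enumerate}
\item Every protocol with traffic exactly $\gcoop$ uses all $td+\binom t2$ cooperative links (Theorem~\ref{rigid}).
\item With passive helpers, $\lambda$ links save less than $\lambda/k$ over $\gconc$. For balanced parameters and $\eps\le\delta/4$, traffic $(1+\eps)\gcoop$ therefore needs $\Omega(td)$ links (Theorem~\ref{passive}).
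\item If helpers may receive messages, then for balanced parameters the least number of links for functional repair or upgrade with traffic $(1+\eps)\gcoop$ is $\Theta(d/\eps^2)$. This holds for $\eps$ between a constant times $t^{-1/3}$ and a small constant (Corollary~\ref{main}). The lower bound allows nonlinear codes and any number of rounds. The matching protocol is linear and has four phases.
\item For balanced parameters with $n=d+t$ and $t\ge\delta d$, there are MDS codes with exact repair at traffic $(1+\eps)\gcoop$ over $O(n/\eps^4)$ links (Theorem~\ref{exact}).
\end{enumerate}
Thus, for balanced parameters and fixed $\eps$, one protocol has nearly the cooperative traffic and only a constant times the concurrent number of links. For large $t$ and small $\eps$, this is impossible without sending data to the helpers.

Section~\ref{s2} reviews earlier work and fixes the model. Section~\ref{s3} proves the lower bounds and gives the functional construction. Section~\ref{s4} treats exact repair, and Section~\ref{s5} concludes. Table~\ref{notation} lists the notation.

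\begin{table}[ht]\centering
\caption{Main notation}\label{notation}
\begin{tabular}{ll}
\hline
\textbf{Notation} & \textbf{Meaning}\\
\hline
$H,\ F,\ V$ & The $d$ helpers, the $t$ newcomers, and $H\cup F$.\\
$N,\ R,\ p$ & $N=d+t$, \ $R=N-k$, \ $p=k/N$.\\
$c(u,v)$ & Data sent from $u$ to $v$, in units of $\alpha$; $c(v,v)=0$.\\
$c(X,Y)$ & The sum of $c(u,v)$ over $u\in X$ and $v\in Y$.\\
$\gamma$ & The total traffic $c(V,V)$.\\
$\lambda$ & The number of links.\\
\hline
\end{tabular}
\end{table}

\section{Preliminary Background and Related Work}\label{s2}

\subsection{Concurrent and Cooperative Repair}
The concurrent model is also called centralized repair \cite{rawat,zorgui}. Its optimal download at minimal storage is $td/R$ \cite{cadambe,core,zhang}. For the cooperative model, Shum and Hu \cite{shumhu} proved $\gamma\ge\gcoop$ under uniform downloads. Ye and Barg \cite{yebarg} removed that assumption and attained the bound with exact repair. We use their universal codes in the following form.

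\begin{lemma}\label{yb}
\textbf{(Optimal Cooperative Codes \cite[Sec.~VII-C]{yebarg})}: For $1\le k_0<D$ there is a linear $(D,k_0)$ MDS array code, with some number $\ell$ of symbols per position, in which any $h\le D-k_0$ erased positions are exactly repaired from the remaining positions with $h(D-1)\ell/(D-k_0)$ symbols of total traffic. Every message is addressed to an erased position.
\end{lemma}
By extending scalars, we may take the field as large as we wish without changing $\ell$. Recent cooperative codes, such as \cite{zxl}, improve access and sub-packetization within the same communication pattern.

\subsection{Repair with Restricted Connectivity}
Liu and Oggier \cite{liu} let each newcomer collaborate with only some of the others, but keep its $d$ helper links. Gerami \textit{et al.} \cite{gerami} and Patra and Barg \cite{patra} study repair on a prescribed network, where helpers combine the data that they relay. Patra and Barg also give lower bounds that allow exchanges between helpers. Cooperative local repair \cite{local} uses few helpers, in part through expander codes, but gives up the MDS property.

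Here the code stays MDS, the network may be chosen freely, and only its number of links is limited. We know of no earlier protocol that approaches $\gcoop$ with $o(td)$ links for balanced parameters, and of no earlier lower bound in terms of a link budget. Table~\ref{compare} compares the results.

\begin{table}[ht]\centering
\caption{Links and total traffic (the last three rows hold in the ranges given in Section~\ref{s1})}\label{compare}
\renewcommand\arraystretch{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
type & traffic & links & reference\\
\hline
concurrent & $\gconc$ & $d+t-1$ & \cite{core,zhang}\\
cooperative & $\gcoop$ & $td+\binom t2$ & \cite{shumhu,yebarg}\\
best with passive helpers & $(1+\eps)\gcoop$ & $\Theta(td)$ & this paper\\
best for functional repair or upgrade & $(1+\eps)\gcoop$ & $\Theta(d/\eps^2)$ & this paper\\
exact repair with feedback & $(1+\eps)\gcoop$ & $O(d/\eps^4)$ & this paper\\
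\hline
\end{tabular}
\end{table}

\subsection{The General Model}
The file is an element of $\Fq^{k\alpha}$. Each node stores $\alpha$ symbols, and any $k$ nodes determine the file. A set $F$ of $t$ empty nodes joins the system, and a set $H$ of $d$ old nodes is available to help.

A \emph{protocol} is a finite sequence of point-to-point messages within $V=H\cup F$. The sender, receiver and length of each message may depend on the code, on $F$ and on $H$, but not on the file. A message is any function of what its sender stores or has received. At the end, each newcomer stores $\alpha$ symbols computed from what it received. The old nodes keep their contents, and the system must again be MDS. This covers functional repair and upgrade. \emph{Exact} repair further requires the newcomers to store the lost contents.

A \emph{link} is an unordered pair $\{u,v\}$ with $c(u,v)+c(v,u)>0$. A daemon on a separate machine can be merged into a newcomer without adding links or traffic, so we always place it on a newcomer. For $\delta$-balanced parameters we will use
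\begin{equation}\label{bal}
\delta d\le d-k<R\le d,\qquad N\le 2d,\qquad t\le\gcoop\le \frac{2t}\delta,\qquad \frac\delta2\le p\le1-\delta,
\end{equation}
and
\begin{equation}\label{gap}
\frac{td}R+t-\gcoop=\frac{t(d-k+1)}R\ge\delta t .
\end{equation}
The equality in \eqref{gap} holds for all parameters.

\subsection{Combinatorial Tools}
\begin{lemma}\label{bss}
\textbf{(Cut Sparsifiers \cite{bss})}: Let $0<\eta\le1$. The edges of any graph on $v$ vertices can be given nonnegative rational weights, of which $O(v/\eta^2)$ are nonzero, so that the weight of every cut is between $1$ and $1+2\eta$ times its original size.
\end{lemma}
Rational weights are obtained by applying \cite{bss} with the factor $1+\eta$ and rounding the nonzero weights up slightly.

\begin{lemma}\label{rado}
\textbf{(Rado's Theorem, Rank Form \cite{rado,oxley})}: Let $E_i$, $i\in I$, be finitely many finite sets of vectors, and let $h_i\ge0$ be integers. The largest dimension spanned by a choice of at most $h_i$ vectors from each $E_i$ is
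\[
\min_{X\subseteq I}\Big(\sum_{i\in X}h_i+\dim\operatorname{span}\bigcup_{i\notin X}E_i\Big).
\]
\end{lemma}

\begin{lemma}\label{mss}
\textbf{(Ramanujan Multigraphs \cite[Thm.~1.1]{mss})}: For all $n$ and $D\ge3$ there is a $D$-regular bipartite multigraph, with $n$ vertices on each side, whose nontrivial eigenvalues have absolute value at most $2\sqrt{D}$. By the expander mixing lemma, the number of edges between sets $X$ and $Y$ on opposite sides satisfies
\begin{equation}\label{mix}
\nu(X,Y)\le D|X||Y|/n+2\sqrt{D|X||Y|}.
\end{equation}
\end{lemma}

\section{Regenerating Codes with Few Links}\label{s3}

\subsection{Cut-set Bounds for Arbitrary Protocols}
\begin{lemma}\label{cut}
Every protocol satisfies, for every $S\subseteq V$,
\begin{equation}\label{cuteq}
c(V\setminus S,S)\ge|S\cap F|-(\gamma+t)\frac{(|S|-k)^+}{k}.
\end{equation}
\end{lemma}
\begin{proof}
First let $|S|\le k$. By the MDS property, the final contents of $S$ take all $q^{\alpha|S|}$ values as the file varies. By induction on the messages, these contents are a function of the contents of $S\cap H$ and of the messages entering $S$. Counting values gives $|S|\le|S\cap H|+c(V\setminus S,S)$, as required.

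If $|S|>k$, take a uniformly random $k$-subset $S'$ of $S$. The first case gives
\[
|S'\cap F|\le c(V\setminus S',S')\le c(V\setminus S,S)+c(S\setminus S',V).
\]
Each node of $S$ is left out of $S'$ with probability at most $(|S|-k)/k$. Taking expectations gives \eqref{cuteq}.
\end{proof}

Averaging extends the bound of \cite{shumhu,yebarg} to helpers that receive messages. Two later proofs refine this argument.

\begin{theorem}\label{univ}
Every protocol has $\gamma\ge\gcoop$. Equality holds only if $c(V\setminus S,S)=|S\cap F|$ for every $k$-subset $S$ of $V$.
\end{theorem}
\begin{proof}
Let $S$ be a uniformly random $k$-subset of $V$. For $u\ne v$, the event $u\notin S$, $v\in S$ has probability $kR/(N(N-1))$. Also $\E|S\cap F|=kt/N$. So the average of \eqref{cuteq} is $\gamma\ge t(N-1)/R$, and equality forces equality for each $S$.
\end{proof}

\subsection{The Link-Traffic Tradeoff}
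When links are few, we bias the random set $S$ so that linked nodes tend to lie on the same side. This follows Alon's bound on bisections of regular graphs \cite{alon}. Our traffic is weighted and may be concentrated at nodes of high degree, as it is in concurrent repair, so we must first exclude such concentration.

\begin{theorem}\label{lower}
For each $\delta$ there are $\kappa_0,\kappa_1>0$ with the following property. If the parameters are $\delta$-balanced and $1\le m\le\kappa_0t^{2/3}$, then every protocol with at most $md$ links has
\[
\gamma\ge\Big(1+\frac{\kappa_1}{\sqrt m}\Big)\gcoop .
\]
\end{theorem}
\begin{proof}
If $\gamma>\gcoop+\delta t/4$, then $\gamma\ge(1+\delta^2/8)\gcoop$ by \eqref{bal}, and we are done. So assume $\gamma\le\gcoop+\delta t/4$. In particular, $\gamma+t\le3t/\delta$.

\emph{Step 1: much of the traffic joins nodes of low degree.} Put $K=32/\delta^4$ and $\Delta=Kmd/t$. Let $H_0$ be the set of helpers with at most $Km$ links, and $F_0$ the set of newcomers with at most $\Delta$ links. The degrees sum to at most $2md$, so
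\[
|H\setminus H_0|\le 2d/K,\qquad |F\setminus F_0|\le2t/K .
\]
Let $A$ be a uniformly random $(k-t)$-subset of $H$, and let $S=F\cup(H\setminus H_0)\cup A$. Then $|S|\le k+2d/K$ and $V\setminus S=H_0\setminus A$. Each helper avoids $A$ with probability $R/d$, so Lemma~\ref{cut} gives
\[
\frac Rd\,c(H_0,V)\ge t-\frac{6t}{K\delta^2},\qquad\text{and hence}\qquad c(H_0,V)\ge\frac{td}R-\frac{6t}{K\delta^3}.
\]
The same lemma for single newcomers gives $c(V,F_0)\ge t-2t/K$. By inclusion-exclusion and \eqref{gap},
\begin{equation}\label{light}
c(H_0,F_0)\ge c(H_0,V)+c(V,F_0)-\gamma\ge\delta t-\frac{\delta t}4-\frac{8t}{K\delta^3}=\frac{\delta t}2 .
\end{equation}

\emph{Step 2: a biased cut.} Let $y\in\mathbb R^V$ satisfy $\sum_vy_v=0$ and $|y_v|\le\delta/2$. Draw a uniform sign $\sigma$, and then put each $v$ into $S$ independently with probability $p+\sigma y_v$. These are valid probabilities by \eqref{bal}. For $u\ne v$,
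\[
\Pr[u\notin S,\ v\in S]=p(1-p)-y_uy_v,\qquad\text{and}\qquad \E|S\cap F|=pt .
\]
Given $\sigma$, the size $|S|$ has mean $k$ and variance at most $k$. Thus $\E(|S|-k)^+\le\sqrt k$, and the average of \eqref{cuteq} is
\[
p(1-p)\gamma-pt\ge\sum_{u,v}c(u,v)y_uy_v-\frac{\gamma+t}{\sqrt k}.
\]
Since $t/(1-p)=tN/R\ge\gcoop$ and $\gamma\ge\gcoop$, the left side is at most $(\gamma-\gcoop)/4$. Using $t\le k$, we obtain
\begin{equation}\label{quad}
\frac{\gamma-\gcoop}4\ge\sum_{u,v}c(u,v)y_uy_v-\frac{3\sqrt t}\delta .
\end{equation}

\emph{Step 3: correlated signs.} Let $r$ be the least odd integer with $r\ge Km$, so that $r\le2Km$. Give each $x\in F_0$ an independent uniform sign $z_x$. For $i\in H_0$, list the signs of its neighbours in $F_0$, and pad the list to length $r$ with fresh independent uniform signs. Let $z_i$ be the majority of the list.

Put $V_0=H_0\cup F_0$ and $\phi_{uv}=\E z_uz_v$ for $u,v\in V_0$. Then $\phi_{uv}=0$ for distinct newcomers, and also for a helper and a newcomer that are not linked. Let $\Sigma$ be a sum of $r$ independent uniform signs. Since $\E\Sigma^2=r$ and $\E\Sigma^4\le3r^2$, H\"older's inequality gives $\E|\Sigma|\ge\sqrt{r/3}$. So for linked $i\in H_0$ and $x\in F_0$,
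\begin{equation}\label{corr}
\phi_{ix}=\frac{\E|\Sigma|}r\ge\frac1{\sqrt{6Km}} .
\end{equation}
Now let distinct $i,i'\in H_0$ have $s$ common neighbours in $F_0$. Expand majority as a multilinear polynomial, and let $w_l$ be the sum of its squared coefficients of degree $l$. Coefficients of the same degree are equal, $w_0=0$, and $\sum_lw_l=1$. Only monomials in the $s$ shared signs contribute to $\phi_{ii'}$. Therefore
\[
0\le\phi_{ii'}=\sum_{l=1}^rw_l\binom sl\Big/\binom rl\le\frac sr .
\]
Thus all $\phi_{uv}$ are nonnegative. The row sum $\sum_{v\in V_0}\phi_{uv}$ is at most $1+\Delta$ for a newcomer $u$, and at most $1+Km+Km\Delta/r$ for a helper $u$. Both bounds are at most $3\Delta$. Let $\bar z$ be the average of $z$ over $V_0$. As $|V_0|\ge d/2$, we have $\E z_u\bar z\le6Km/t$ for all $u\in V_0$.

\emph{Step 4: conclusion.} Put $y_v=\frac\delta4(z_v-\bar z)$ on $V_0$, and $y_v=0$ elsewhere. Every outcome $y$ is admissible in Step 2. For $u,v\in V_0$,
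\[
\E y_uy_v\ge\frac{\delta^2}{16}\Big(\phi_{uv}-\frac{12Km}t\Big).
\]
Take expectations in \eqref{quad}, and use \eqref{light}, \eqref{corr} and $\gamma\le3t/\delta$:
\[
\frac{\gamma-\gcoop}4\ge\frac{\delta^2}{16}\Big(\frac{\delta t}{2\sqrt{6Km}}-\frac{36Km}\delta\Big)-\frac{3\sqrt t}\delta .
\]
The hypothesis on $m$ gives $m\le\kappa_0^{3/2}\,t/\sqrt m$ and $\sqrt t\le\kappa_0^{1/2}\,t/\sqrt m$. For small enough $\kappa_0$, the right side is therefore $\Omega(t/\sqrt m)$. Since $\gcoop\le2t/\delta$, the theorem follows.
\end{proof}

\subsection{The Two Ends of the Tradeoff}
At the end with least traffic, not a single link can be spared.

\begin{theorem}\label{rigid}
Let $2\le t\le k<d$. If a protocol has $\gamma=\gcoop$, then its helpers are passive, and each newcomer is linked to every other node of $V$. Hence $\lambda=td+\binom t2$.
\end{theorem}
\begin{proof}
By Theorem~\ref{univ}, every $k$-set $S$ has $c(V\setminus S,S)=|S\cap F|$. Let $i$ be a helper and $u\ne i$. Since $d>k$, some $k$-subset of $H$ contains $i$ and not $u$. So $c(u,i)=0$, and the helpers are passive. For $J\subseteq F$ and $A\subseteq H$ with $|J|+|A|=k$, the equality now reads
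\begin{equation}\label{tight}
c(V,J)-c(J\cup A,J)=|J| .
\end{equation}
Take $J=\{x\}$. Then $c(A,x)$ is the same for all $(k-1)$-subsets $A$ of $H$. As $1\le k-1<d$, all helpers send the same amount $\beta_x$ to $x$, and $c(V,x)=1+(k-1)\beta_x$. Taking $J=\{x,x'\}$ and then $J=F$ in \eqref{tight} gives
\[
c(x,x')+c(x',x)=\beta_x+\beta_{x'},\qquad R\sum_{x\in F}\beta_x=t .
\]
If $\beta_x=0$ for some $x$, then
\[
1=c(V,x)=c(F,x)\le\sum_{x'\ne x}\beta_{x'}=t/R<1,
\]
a contradiction. So every $\beta_x$ is positive, and all the stated links are present.
\end{proof}

At the sparse end, the concurrent mechanism is nearly optimal as long as the helpers stay passive.

\begin{theorem}\label{passive}
Let $2\le t\le k<d$. Every protocol with passive helpers has
\[
\gamma\ge\gconc+1-\lfloor\lambda/k\rfloor .
\]
If moreover the parameters are $\delta$-balanced and $\gamma\le(1+\delta/4)\gcoop$, then $\lambda\ge\delta^2td/2$.
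\end{theorem}
\begin{proof}
Apply Lemma~\ref{cut} to $F\cup A$, where $A$ is a $(k-t)$-subset of $H$. Passivity gives $c(H\setminus A,F)\ge t$. Averaging over $A$ yields $c(H,F)\ge td/R$.

Next, suppose that a newcomer $x$ is linked to fewer than $k$ helpers. Apply the lemma to $x$ together with those helpers. The only traffic entering this set goes from other newcomers to $x$, so $c(F,x)\ge1$. All but at most $\lfloor\lambda/k\rfloor$ newcomers are of this kind. Hence $\gamma\ge td/R+t-\lfloor\lambda/k\rfloor$, which is the first claim.

For the second, \eqref{bal} and the equality in \eqref{gap} give
\[
\frac\lambda k\ge\frac tR\Big(d-k+1-\frac\delta4(N-1)\Big)\ge\frac{\delta t}2 ,
\]
and $k\ge\delta d$.
\end{proof}

\begin{example}
Let $(k,d,t)=(10,13,6)$, a parameter set discussed in \cite{zhang}. The minimal traffic is $12$, and it requires all $93$ cooperative links. Concurrent repair has traffic $41/3$ over $18$ links. No protocol with passive helpers and fewer than $20$ links has less traffic.
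\end{example}

\subsection{A Matching Code Construction}
The proof of Theorem~\ref{passive} shows what goes wrong in a sparse network. A data collector can read a newcomer together with all of its helpers, and then their messages add nothing. To avoid this, we first run a small concurrent download and return its output to the helpers. Their messages then carry information that they do not store.

\begin{theorem}\label{upper}
Let $2\le t\le k<d$ and $0<\eps\le1$. There is a four-phase message schedule with
\[
\gamma\le(1+\eps)\gcoop,\qquad \lambda\le C\Big(\frac d{d-k}\Big)^2\frac d{\eps^2},
\]
where $C$ is an absolute constant. The helpers receive at most $\eps\gcoop/5$ in total. The schedule supports linear functional repair and upgrade of every linear MDS code, provided that $\alpha$ is a multiple of an integer depending only on $k,d,t,\eps$, and that $q>5t\alpha\binom nk$. Here $n$ is the final number of nodes.
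\end{theorem}
The output is again a linear MDS code over the same field, so the repair can be repeated indefinitely.

\begin{proof}
\emph{Step 1: sparse weights.} Choose a rational $\xi\in[\eps/7,\eps/6]$, and put $\eta=\xi(d-k)/d$. In a bipartite graph with weights $w$ and sides $P,Q$, any $X\subseteq P$ and $Y\subseteq Q$ satisfy
\[
2w(P\setminus X,Y)=\operatorname{cut}(X\cup Y)+\operatorname{cut}(Y)-\operatorname{cut}(X).
\]
So the reweighting in Lemma~\ref{bss} lowers $w(P\setminus X,Y)$ by at most $\eta$ times the original value of $\operatorname{cut}(X)$.

Apply that lemma to the complete bipartite graph between $H$ and $F$, and call the weights $a$. Apply it also to the bipartite graph on two copies of $F$ in which distinct newcomers are adjacent, and call the weights $b$. For $X\subseteq H$ and $Z\subseteq Y\subseteq F$ we obtain
\begin{equation}\label{sparse}
\begin{split}
a(H\setminus X,Y)&\ge(d-|X|)|Y|-\eta t|X|,\\
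b(F\setminus Y,Z)&\ge(t-|Y|)|Z|-\eta t|Y| .
\end{split}
\end{equation}
Together, $a$ and $b$ have $O(d/\eta^2)$ nonzero entries and total weight at most $(1+2\eta)t(N-1)$.

\emph{Step 2: the schedule.} Put $\beta_0=(1+\xi)\xi t/R$. In units of $\alpha$, the four phases are as follows.
\begin{enumerate}
\item Each helper sends $\beta_0$ to the daemon.
\item The daemon sends $\beta_0$ to each helper.
\item Each helper $i$ sends $(1+\xi)a(i,x)/R$ to each newcomer $x$.
\item Each newcomer $y$ sends $b(y,x)/R$ to each other newcomer $x$.
\end{enumerate}
The number of links is $d+O(d/\eta^2)$, as claimed. The helpers receive $d\beta_0\le(1+\xi)\xi\gcoop\le\eps\gcoop/5$. Since $\eta\le\xi\le1/6$,
\[
\gamma\le(1+\xi)(1+4\xi)\gcoop\le(1+\eps)\gcoop .
\]
We take $\alpha$ so that all message lengths are integers.

\emph{Step 3: the information flow graph.} Fix a data collector that reads a set $J$ of $j\ge1$ newcomers and a set $A$ of $k-j$ old nodes. Put $U=H\setminus A$. The flow graph has a source VS, a daemon VD, a sink DC, and two copies $v,v'$ of each $v\in V$. Its arcs are:
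\begin{itemize}
\item $\mathrm{VS}\to i$ for $i\in U$, and $x'\to\mathrm{DC}$ for $x\in J$, each of capacity $1$;
\item $v\to v'$ for $v\in V$, of infinite capacity;
\item $i\to\mathrm{VD}$, \ $\mathrm{VD}\to i'$, \ $i'\to x$ and $y\to x'$, for $i\in H$ and $x,y\in F$, with the capacities of phases 1, 2, 3 and 4 respectively.
\end{itemize}
We claim that every cut between VS and DC has capacity at least $j$.

Consider a cut of finite capacity. Let $X_0$ and $X$ be the sets of helpers whose first and second copies, respectively, lie on the sink side. Let $Y$ be the set of newcomers whose first copy lies there, and $Z$ the set of members of $J$ whose second copy does. The infinite arcs force $X\subseteq X_0$ and $Z\subseteq Y$. Put $s=|Z|-|X_0\cap U|$. The arcs at VS and DC contribute $j-s$, so we may assume $s>0$. Then
\[
|X|\le|X_0|\le k-j+|X_0\cap U|\le k-s .
\]
The arcs at VD contribute $\beta_0|X|$ or $\beta_0(d-|X_0|)$, according to the side on which VD lies. In either case they contribute at least
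\[
\beta_0|X|\frac{d-k}d=\frac{(1+\xi)\eta t|X|}R .
\]
This covers the first error term of \eqref{sparse}. The factor $1+\xi$ in phase 3 covers the second, because $\xi(d-|X|)\ge\eta d\ge\eta t$. So the arcs of the four phases contribute at least
\[
\frac{(d-|X|)|Y|+(t-|Y|)|Z|}R\ge\frac{(d-k+s)|Y|+(t-|Y|)s}R=\frac{(d-k)|Y|+ts}R\ge s ,
\]
where we used $|Y|\ge|Z|\ge s$. This proves the claim.

\emph{Step 4: the coefficients.} Multiply all capacities by $\alpha$. By the integral max-flow theorem, there are $j\alpha$ paths that together respect the capacities. Exactly $\alpha$ of them end through each $x\in J$. Some number $h_i\le\alpha$ start through each $i\in U$, and $\sum_ih_i=j\alpha$.

Regard stored symbols as linear forms in the file, modulo the forms stored in $A$. By the MDS property, any $l$ nodes of $U$ span dimension $\min(l,j)\alpha$, which is at least the sum of their $h_i$. By Lemma~\ref{rado}, we can select $h_i$ symbols from each $i\in U$ so that all $j\alpha$ are independent. (This is a form of the strong-MDS property discussed in \cite{hu,zhang}.) Forwarding these symbols along the paths lets the chosen collector decode.

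Now use the algebraic method of network coding \cite{km}. Let every transmitted or newly stored symbol be a linear combination, with indeterminate coefficients, of the symbols its node holds at the start of that phase or at the end of the protocol, respectively. Each collector has a decoding determinant of degree at most $5t\alpha$ in these indeterminates. The forwarding solution shows that it is a nonzero polynomial. The product over all collectors has degree less than $q$, so it is nonzero at some point over $\Fq$. This choice of coefficients makes the new system MDS.
\end{proof}

\begin{corollary}\label{main}
For each $\delta$ there are $C_0,\eps_0>0$ such that the following holds for $\delta$-balanced parameters and $C_0t^{-1/3}\le\eps\le\eps_0$. Over all MDS codes and protocols, the least number of links for functional repair or upgrade with $\gamma\le(1+\eps)\gcoop$ is $\Theta(d/\eps^2)$.
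\end{corollary}
\begin{proof}
Theorem~\ref{upper} gives the upper bound. For the lower bound, put $m=(\kappa_1/(2\eps))^2$. With $\eps_0=\min(1,\kappa_1/2)$ and $C_0=\kappa_1/(2\sqrt{\kappa_0})$, we have $1\le m\le\kappa_0t^{2/3}$. By Theorem~\ref{lower}, a protocol with at most $md$ links has $\gamma\ge(1+2\eps)\gcoop$.
\end{proof}

\section{Expansion to Exact Repair}\label{s4}
The protocol of Theorem~\ref{upper} chooses the new contents as it runs. For exact repair, one fixed code must serve every failure pattern.

\begin{theorem}\label{exact}
Let the parameters be $\delta$-balanced, with $n=d+t$ and $t\ge\delta d$, and let $0<\eps\le1$. Over a suitable finite field there is a linear $(n,k)$ MDS code in which any $t$ nodes can be exactly repaired from the other $d$ with
\[
\gamma\le(1+\eps)\gcoop,\qquad\lambda=O(n/\eps^4).
\]
\end{theorem}

We place short cooperative codes on an expander, in the manner of \cite{ael,zemor}. The resulting code is only nearly MDS. We correct this by adding a low-dimensional mask to each node, an idea related to piggybacking \cite{piggy}. The masks are kept in a ramp secret sharing scheme \cite{ramp}. During repair, the daemon recovers them and feeds them back, so that the helpers can remove them.

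If $n\le4/\eps$, the code of Lemma~\ref{yb} of length $n$ already proves the theorem, since it uses at most $n^2\le4n/\eps$ links. So assume $n>4/\eps$. Let $L$ be an integer, large in terms of $\delta$, and put
\[
D=L^2,\quad k_0=\lceil pD\rceil,\quad r_0=D-k_0,\quad \rho=\Big\lceil\frac{2L}{\sqrt p}\Big\rceil,\quad s=\Big\lceil\frac{2n\rho}{d-k}\Big\rceil .
\]
By \eqref{bal},
\begin{equation}\label{sizes}
\frac D{r_0}=\frac nR\big(1+O(L^{-2})\big),\qquad r_0=\Theta(L^2),\qquad \rho=\Theta(L),\qquad s=O(L).
\end{equation}
In particular, $\rho<D$ for large $L$. Fix a $(D,k_0)$ code from Lemma~\ref{yb}, and call it the inner code. A \emph{block} is a vector of $\ell$ symbols. The field is taken large enough for the choices below, whose requirements depend only on the dimensions involved.

\subsection{File Distribution}
Take the multigraph of Lemma~\ref{mss}. One side consists of the $n$ storage nodes, and we call the vertices on the other side \emph{groups}. Put one block on each edge, so that the $D$ blocks at each group form an inner codeword. Let $\mathbf w_v\in\Fq^{D\ell}$ list the blocks at node $v$, and let $\mathcal C_0$ be the space of all words $\mathbf w=(\mathbf w_v)$ obtained in this way.

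\begin{lemma}\label{mask}
There are $D\ell\times\rho\ell$ matrices $M_1,\dots,M_n$ such that, for every set $S$ of $k$ nodes, the vector $(\mathbf w_v+M_v\mathbf e_v)_{v\in S}$ takes all values in $\Fq^{kD\ell}$ as $\mathbf w\in\mathcal C_0$ and the $\mathbf e_v\in\Fq^{\rho\ell}$ vary.
\end{lemma}
\begin{proof}
Let $X$ be a set of at most $k$ nodes, and let $Y$ be the set of groups with more than $k_0$ edges to $X$. The groups carry independent MDS codewords. So the restriction $\mathcal C_0|_X$ has codimension $\ell(\nu(X,Y)-k_0|Y|)$ in $\Fq^{|X|D\ell}$. We have $D|X|/n\le k_0$ and $|Y|\le D|X|/k_0\le|X|/p$. By \eqref{mix}, the codimension is at most
\begin{equation}\label{codim}
2L\ell\sqrt{|X||Y|}\le\rho\ell|X| .
\end{equation}

Fix $S$, and put $Q=\Fq^{kD\ell}/\mathcal C_0|_S$. For $v\in S$, let $E_v$ consist of the images in $Q$ of the unit vectors at node $v$. For $X\subseteq S$, the quotient of $Q$ by the span of all $E_v$ with $v\in S\setminus X$ is $\Fq^{|X|D\ell}/\mathcal C_0|_X$. By \eqref{codim}, that span has dimension at least $\dim Q-\rho\ell|X|$. Lemma~\ref{rado} now gives at most $\rho\ell$ unit vectors at each node whose images together span $Q$.

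Using these vectors as the columns of the $M_v$, padded with zero columns, gives surjectivity for this $S$. Hence, for each $S$, some maximal minor of the map is a nonzero polynomial in the entries of the $M_v$. Over a large field, one choice makes all these minors nonzero.
\end{proof}

Let $P\mathbf w_v\in\Fq^{\rho\ell}$ be the syndrome of $\mathbf w_v$ under a $(D,D-\rho)$ Reed--Solomon code, applied to each of the $\ell$ block coordinates. Any $\rho$ blocks of $\mathbf w_v$ can be computed from $P\mathbf w_v$ and the other blocks. We form words as follows.
\begin{enumerate}
\item Choose $\mathbf w\in\mathcal C_0$ and masks $\mathbf e_1,\dots,\mathbf e_n\in\Fq^{\rho\ell}$ freely.
\item Form $s\ell$ polynomials of degree less than $d$. Their coefficients of degrees $k,\dots,d-1$ hold the $2n\rho\ell$ symbols of $(\mathbf e_v,P\mathbf w_v)_{v=1}^n$, padded with zeros. Their other coefficients are chosen freely.
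\item Fix distinct field elements $\omega_1,\dots,\omega_n$, and let $\mathbf u_v\in\Fq^{s\ell}$ list the values of the polynomials at $\omega_v$. Node $v$ stores the $\alpha=(D+s)\ell$ symbols
\[
(\mathbf u_v,\ \mathbf w_v+M_v\mathbf e_v).
\]
\end{enumerate}
These words form a linear space $\mathcal C$. On any $k$ nodes, the second components can be prescribed arbitrarily by Lemma~\ref{mask}. The first components can then be prescribed arbitrarily through the free coefficients. So $\mathcal C$ projects onto $\Fq^{k\alpha}$ on every $k$-set.

For each $k$-set, some linear map $\Fq^{k\alpha}\to\mathcal C$ therefore becomes invertible when composed with that projection. The corresponding determinant is a nonzero polynomial in the entries of the map. Over a large field, a single map makes all these determinants nonzero. We encode the file by this map, and obtain an $(n,k)$ MDS code contained in $\mathcal C$.

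\subsection{Data Repair}
The following procedure works for every word of $\mathcal C$ and every set $F$ of $t$ failed nodes. A block of $\mathbf w$ is \emph{missing} if its node does not yet know it.
\begin{enumerate}
\item Each helper $i$ sends $\mathbf u_i$ to the daemon. From these $d$ evaluations, the daemon interpolates all the polynomials.
\item The daemon sends $\mathbf e_v$ to each node $v$, and sends $(\mathbf u_x,P\mathbf w_x)$ to each newcomer $x$. Each helper $i$ now computes $\mathbf w_i$.
\item The following two moves are repeated while either is possible. If a group has between $1$ and $r_0$ missing blocks, its nodes recover them by Lemma~\ref{yb}, each node acting for the positions it holds. If a newcomer $x$ has between $1$ and $\rho$ missing blocks, it computes them from $P\mathbf w_x$.
\item Each newcomer $x$ stores $(\mathbf u_x,\mathbf w_x+M_x\mathbf e_x)$.
\end{enumerate}
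The order of the moves can be fixed from $F$ alone.

\begin{proof}[Proof of Theorem~\ref{exact}]
Suppose that step 3 stops with $\mu>0$ missing blocks. Let $X\subseteq F$ and $Y$ be the sets of nodes and groups that meet them. No move is possible, so $|X|\le\mu/\rho$ and $|Y|\le\mu/r_0$. Also $|X|\le t$. By \eqref{mix} and \eqref{sizes},
\[
\mu\le\nu(X,Y)\le\mu\Big(\frac{Dt}{nr_0}+\frac{2L}{\sqrt{\rho r_0}}\Big)=\mu\Big(\frac tR+O(L^{-1/2})\Big).
\]
But $t/R=1-(d-k)/R\le1-\delta$, so this is impossible for large $L$. Hence all blocks are recovered, and the repair is exact.

Steps 1 and 2 send at most $(ns+2n\rho)\ell$ symbols. Step 3 recovers $tD$ blocks, each at a cost of at most $(D-1)\ell/r_0$ symbols. Since $\alpha\ge D\ell$,
\[
\gamma\le\frac{tD}{r_0}+\frac{ns+2n\rho}D=\frac{tn}R\big(1+O(1/L)\big).
\]
The last step uses \eqref{sizes} and $n=O(t)$, which follows from $t\ge\delta d$. Choose $L=O(1/\eps)$ so that the final factor is at most $1+\eps/3$. As $n>4/\eps$, we have
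\[
\frac{tn}R=\frac n{n-1}\gcoop\le\Big(1+\frac\eps3\Big)\gcoop .
\]
Thus $\gamma\le(1+\eps)\gcoop$.

Every link either touches the daemon or joins a newcomer to a node in one of its groups. Therefore $\lambda\le n+tD^2=O(n/\eps^4)$.
\end{proof}

\begin{example}
Let $t=k$, $d=2k$ and $n=3k$. Then $\gcoop=(3k-1)/2$ and $\gconc=2k-1$. By Theorem~\ref{passive}, traffic $1.6k$ requires at least $0.4k^2$ links with passive helpers, even for functional repair. By Theorem~\ref{exact}, feedback gives exact repair at this traffic over $O(k)$ links.
\end{example}

\section{Conclusion}\label{s5}
We have studied the number of links as a resource for multiple-node repair at minimal storage. The objection of \cite{zhang} to cooperative repair cannot be met in the standard model: for balanced parameters, nearly optimal traffic with passive helpers takes $\Omega(td)$ links. A small amount of feedback from the concurrent daemon removes this obstacle. For functional repair and upgrade, the number of links then needed is $\Theta(d/\eps^2)$ in the range of Corollary~\ref{main}.

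Two gaps remain. First, we have no matching lower bound when $\eps$ is much smaller than $t^{-1/3}$. For unweighted graphs, the analogous discrepancy bound changes form when the average degree passes the $2/3$ power of the number of vertices \cite{rst}, so the tradeoff may change there too. Second, where Corollary~\ref{main} and Theorem~\ref{exact} both apply, we place the number of links for exact repair only between $\Omega(n/\eps^2)$ and $O(n/\eps^4)$. Our exact construction also needs $t=\Omega(d)$, and we do not bound its number of rounds by a constant.

\end{document}
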